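\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newcommand\R{\mathbf{R}}
\newcommand\Z{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{{\mathcal H}^1}
\newcommand{\F}{{\mathcal F}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title[A logarithmic term for the average distance functional]{A logarithmic second term for the average distance functional on convex planar domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize $\int_\Omega\dist(x,\Sigma)\,dx+\lambda\HH(\Sigma)$ among closed connected sets $\Sigma$. If $\Omega\subset\R^2$ is a bounded convex domain which is neither a disc nor a stadium, the minimum equals $\sqrt\lambda\,|\Omega|+\lambda|\log\lambda|^{-1+o(1)}$ as $\lambda\to0$. Our upper and lower bounds for the second term differ by a power of $\log|\log\lambda|$.
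\end{abstract}

\maketitle

\textbf{AMS Subject Classification:} 49Q10, 49Q20 (primary); 35F21, 35L65 (secondary)

\textbf{Keywords:} average distance functional, eikonal equation, microstructure, entropy

\section{Introduction}

This paper concerns the minimum of the average distance functional
\[
\F(\Sigma):=\int_\Omega\dist(x,\Sigma)\,dx+\lambda\HH(\Sigma)
\]
over closed connected sets $\Sigma\subset\R^2$, where $\Omega$ is a bounded convex domain. One may think of $\Sigma$ as a network serving a uniform population. We are interested in small values of $\lambda$, for which the network is long and fills $\Omega$.

The topology and regularity of minimizers have been studied at length (see e.g.\ Buttazzo, Oudet, Stepanov, 2002, Buttazzo, Stepanov, 2003, Slep\v cev, 2014, O'Brien, Kobayashi, Kim, 2025). Buttazzo, Mainini, Stepanov (2009) derived the Euler equation. They found smooth stationary sets in a disc and in a stadium (the set of points within a given distance of a segment), and investigated whether a stationary set in a convex domain can have a corner. The underlying question is how a good network turns when the shape of the domain forces it to.

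The leading term $\min\F\sim\sqrt\lambda|\Omega|$ (see Mosconi, Tilli, 2005) does not see this, since any system of nearly parallel curves with spacing $2\sqrt\lambda$ attains it. A comb, or a spiral with rows of corners, leaves a remainder $O(\lambda)$, and one would expect a second term of that order. We prove instead that
\begin{equation}\label{main}
\frac{\lambda}{|\log\lambda|\,(\log|\log\lambda|)^{C_0}}\le\min\F-\sqrt\lambda\,|\Omega|\le\frac{C(\Omega)\,\lambda}{|\log\lambda|}
\end{equation}
for all small $\lambda$, provided that $\Omega$ is neither a disc nor a stadium (Theorems~\ref{upper} and~\ref{lower}). Here $C_0$ is an absolute constant. For these two exceptions the remainder is $O(\lambda^{3/2}|\log\lambda|)$. We do not know whether the iterated logarithm in~\eqref{main} can be removed.

The upper bound comes from the fact that a row of rounded corners of small angle $\theta$ costs only $\theta^5$ per unit length. We replace a row of sharp corners by a hierarchy of weak ones, spread over about $|\log\lambda|$ scales. Ambrosio, De Lellis, Mantegazza (1999) discovered that microstructure lowers line energies with exponent larger than $3$. Our hierarchy is generated by a martingale of the kind used by Kahane (1969), and is smoothed as in Lasry, Lions (1986).

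The lower bound starts from a local form of the tube inequality used by Mosconi, Tilli (2005) and Tilli (2010). It then relies on entropies for the eikonal equation (Jin, Kohn, 2000, DeSimone, Kohn, M\"uller, Otto, 2001), in the unoriented version of Goldman, Merlet, Pegon, Serfaty (2021), whose structure theorem we use. The main difficulty is that a weak corner produces entropy $\theta^3$, which is much more than it costs. We show that, in a weak norm, the entropy production exceeds the cost by essentially one logarithm at most.

\section{The excess of a network}

We write $d_X$ for the distance to a set $X$, and $\la t\ra:=\dist(t,2\Z)$. A \emph{cell} is a closed unit square of the integer lattice. We identify $\R^2$ with the complex plane. Put $R:=\lambda^{-1/2}$ and define the \emph{excess}
\[
\E(\Sigma,P):=\int_P(d_\Sigma-1)\,dx+\HH(\Sigma).
\]
A change of variables gives
\begin{equation}\label{scaling}
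\F(\Sigma)-\sqrt\lambda\,|\Omega|=\lambda^{3/2}\,\E(R\Sigma,R\Omega).
\end{equation}
Our competitors will be level sets of approximate solutions of the eikonal equation.

\begin{lemma}\label{levels}
Let $P$ be a bounded convex domain, and $Z$ the interior of a union of $n\ge1$ cells meeting $\overline P$. Let $U\colon\overline P\setminus Z\to\R/2\Z$ be continuous and vanish on $\partial P$. Suppose that for each $x\in\overline P\setminus Z$ there is $V\in C^{1,1}(B_{10}(x))$ with $\la V\ra=\la U\ra$ where both are defined, $|D^2V|\le\frac1{50}$ and $\big||\nabla V|-1\big|\le\frac1{50}$. Suppose also that every component of $\Gamma:=\{U=1\}$ meets $\overline Z$. Then there is a closed connected set $\Sigma$ with $d_\Sigma\le C$ on $P$ and
\[
\E(\Sigma,P)\le Cn+C\int_{P\setminus Z}\Big[(1-|\nabla U|)_+^2+\sup_{B_5(x)}(|\nabla U|-1)_+^2\Big]dx.
\]
\end{lemma}

\begin{proof}
Add to $\Gamma$ the boundaries of the $n$ cells, and let $d$ be the distance to the resulting set. It has at most $n$ components and $d\le C$ on $P$, so segments of total length $Cn$ make it connected. The length of $\Gamma$ in a cell is bounded, so everything within distance $10$ of $Z$ contributes at most $Cn$.

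For the remaining $y\in\Gamma$ let $a(y):=1/\max(1,\sup_{B_3(y)}|\nabla U|)$. By Taylor's formula, the two open discs of radius $a(y)$ tangent to $\Gamma$ at $y$ miss $\Gamma$. The normal segments of length $a(y)$ lie in $P$. Denoting the curvature by $\kappa$, and integrating over these $y$, we get
\[
\int_P(1-d)_+\ge\int\!\!\int_{-a}^a(1-|t|)(1-\kappa t)\,dt\,d\HH=\int\big(1-(1-a)^2\big)\,d\HH.
\]
This gives the required bound for $\HH(\Gamma)-\int_P(1-d)_+$.

It remains to bound $\int_P(d-1)_+$. Use as coordinates the flow of $\nabla V/|\nabla V|^2$ from $y\in\Gamma$, for times $|t|\le1$. The Jacobian lies between two positive constants. On each trajectory $d\le|t|+\Delta$, where $\Delta:=\int_{-1}^1(|\nabla V|^{-1}-1)_+\,dt$. Hence $\int(d-1)_+\,dt\le\Delta^2\le C\int(1-|\nabla V|)_+^2\,dt$.
\end{proof}

\section{Examples of networks with small excess}

We first show how to remove most of a straight ridge of a distance function. In this section points are written $(x,y)$, and $\R$ is identified with the first axis.

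\begin{lemma}\label{wall}
Let $|s|<1$ and $u_0:=sx-\sqrt{1-s^2}\,|y|$. Let $N$ be a large integer and $H:=16^{3N}$. There are a $16^N$-periodic union $F\subset\R$ of intervals $4^N[i,i+1]$, of density at most $C/N$, and a function $w$ on $\{d_F>10^3\}$ whose gradient has the same period, such that
\begin{enumerate}
\item[(i)] $1-CN^{-2/3}\le|\nabla w|\le1$ and $|D^2w|\le1/100$;
\item[(ii)] on each component of $\R\setminus F$, $\nabla w$ is constant and equals $(\pm1,0)$;
\item[(iii)] the mean value in $x$ of $\int_{-H}^H(1-|\nabla w|)^2\,dy$ is at most $C/N$;
\item[(iv)] $|w-u_0|\le C16^{-N}$ and $|\nabla(w-u_0)|\le C16^{-2N}$ if $H/2\le|y|\le H$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a martingale.} The intervals of level $k\in\Z$ are the intervals $\ell_k[i,i+1]$, where $\ell_k:=16^N4^{-k}$. Start from $g_0(x)=sx$. If $g_k$ has slope $p$ on an interval of level $k$, let $g_{k+1}$ have the same values at its endpoints, and slopes $p,\ p+b,\ p-b,\ p$ on its four quarters, where
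\[
b:=\min\big(1-|p|,\ \delta_k\sqrt{1-|p|}\big).
\]
The steps are grouped in phases $i=1,\dots,I$, where $8^{I-1}<N\le8^I$. Phase $i$ has $\lfloor2^{-i}N\rfloor$ steps, with $\delta_k^2=C_12^i/N$. Let $g$ be the final function, lowered by a constant so that $\max(g-sx)=0$. Call an interval active if its slope satisfies $|p|<1$. Let $\pi_k$ be the density of the active intervals of level $k$, and $F$ the union of those which are active at the end. We extend $\delta_k$ and $\pi_k$ to all $k\in\Z$ by their first and last values.

Fix a phase, with step $\delta$, and let $W(p):=\sqrt{1-p^2}+\delta\mathbf 1_{|p|<1}$. This function is concave, and one step lowers its mean on an active interval by at least $c\delta^2$. Indeed, if $1-|p|\le\delta^2$, one quarter becomes inactive. Otherwise $b^2=\delta^2(1-|p|)$, and $W''\le-c(1-|p|)^{-3/2}$ on $(p-b,p+b)$. Since $W\le2$, a large absolute $C_1$ ensures that each phase divides $\pi_k$ by at least $8$. Thus $F$ has density at most $1/N$, and
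\begin{equation}\label{sum}
\sum_{|k|\le5N}\pi_k\delta_k^4\le\frac CN+C\sum_i2^{-i}N\cdot8^{-i}\cdot\frac{4^i}{N^2}\le\frac CN.
\end{equation}

For an interval $J$, let $\Theta(J)\in[0,\pi]$ be the arccosine of the mean slope of $g$ on $J$. On $[0,\pi]$, the quantity $|\cos\theta-\cos\theta'|$ is comparable to $|\theta-\theta'|(\sin\theta+|\theta-\theta'|)$. So step $k$ changes the angles by at most $C\delta_k$. The outer quarters keep their slopes, hence adjacent intervals of level $k$ have angles within $C\delta_k$. Summing the later corrections shows that $g-g_k$ oscillates by at most $C\ell_k\delta_k(\sin\theta+\delta_k)$ on an interval of level $k$ and angle $\theta$. Therefore
\begin{equation}\label{zyg}
|\Theta(J)-\Theta(J')|\le C\delta_k
\end{equation}
for any two adjacent intervals with lengths in $[\ell_k/100,\ell_k]$.

\emph{Step 2: the extension has weak corners.} For $X\in\R^2$ put
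\[
u(X):=\max_{z\in\R}\big(g(z)-|X-z|\big).
\]
On each component of $\R\setminus F$ the slope of $g$ is constant and equals $\pm1$. Hence the maximum may be taken over $F$, and $u$ is locally semiconvex off $F$, with $D^2u\ge-1/d_F$. Its subdifferential is the convex hull of the unit vectors pointing to the maximizers in $F$. We claim that these vectors are within $C\delta_k$ of each other when $d_F(X)\ge\ell_{k+2}$.

On the axis there is only one such vector. So translate to $X=(0,y)$ with $y\ne0$, and normalize $u(X)=0$. Let $z_1<z_2$ be maximizers, put $\rho(z):=|X-z|$, and define $\vartheta_1>\vartheta_2$ by $\cos\vartheta_i=z_i/\rho(z_i)$. Then $g\le\rho$, with equality at $z_1,z_2$. By symmetry we may assume $D:=\rho(z_1)\le\rho(z_2)$.

Suppose that $z_2\ge z_1+8D$. The function $g(z)-z$ is nonincreasing. It equals $a:=D(1-\cos\vartheta_1)$ at $z_1$, is at most $y^2/(6D)\le a/3$ at $z_1+4D$, and is nonnegative at $z_2$. It thus drops by at least $2a/3$ on $J=[z_1,z_1+4D]$, and by at most $a/3$ on $J'=J+4D$. This gives $\Theta(J)-\Theta(J')\ge c\vartheta_1$.

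Otherwise, the bisector of the angle at $X$ divides $[z_1,z_2]$ into intervals $J,J'$ whose lengths have ratio at most $9$. Put $\vartheta:=(\vartheta_1+\vartheta_2)/2$ and $\gamma:=(\vartheta_1-\vartheta_2)/4$. The mean slopes of $\rho$ on $J,J'$ are $\cos\vartheta\mp\sin\vartheta\tan\gamma$. The slope of $g$ is no larger on $J$ and no smaller on $J'$, so $\Theta(J)-\Theta(J')\ge\gamma$.

If $\vartheta_1-\vartheta_2\le N^{-1/2}$ the claim is clear. If not, the intervals just used have length at least $cDN^{-1/2}$. The claim then follows from~\eqref{zyg}, since every phase has many more than $\log N$ steps.

\emph{Step 3: smoothing.} Put
\[
w(X):=50+\min_Y\big(u(Y)+|X-Y|^2/200\big).
\]
On $\{d_F>10^3\}$, semiconvexity implies that the minimizer is unique and that $-2/d_F\le D^2w\le1/100$. The minimizer is $Y=X-100\nabla w(X)$, and $\nabla w(X)\in\partial u(Y)$. By Step 2, $0\le1-|\nabla w|\le C\delta_k^2$ on $S_k:=\{\ell_{k+1}\le d_F\le\ell_k\}$. This proves (i), and (ii) holds because $u=g$ on the axis.

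The Lipschitz map $X\mapsto Y$ sends $G:=\{|\nabla w|<1\}$ into the null set where $u$ is not differentiable. Its Jacobian therefore vanishes a.e.\ on $G$, which means that $1/100$ is an eigenvalue of $D^2w$ there. Consequently
\[
\mathbf 1_G\le100\,\Delta w+C/d_F\quad\text{a.e.}
\]
The set $\{d_F\le2\ell_k\}$ has area at most $C\ell_k\pi_k$ per unit length. Testing with a cutoff function of $d_F/\ell_k$, we see that $G\cap S_k$ has area at most $C\pi_k$ per unit length (for $\ell_k\le10^5$ this is trivial). Now (iii) follows from~\eqref{sum}.

Finally $g\le sx$, with equality in every period, and $\rho''\le1/|y|$. Hence $0\le u_0-u\le\ell_0^2/|y|$. This gives the first bound in (iv), and the second follows from it and from $D^2w\ge-C/H$.
\end{proof}

\begin{theorem}\label{upper}
For every bounded convex domain $\Omega\subset\R^2$ there is $C(\Omega)$ such that $\min\F\le\sqrt\lambda|\Omega|+C(\Omega)\lambda/|\log\lambda|$ for all small $\lambda$.
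\end{theorem}

\begin{proof}
Consider first a trapezoid $P$ of large height $K\in4\Z$, whose angles are bounded away from $0$. Let $u_0:=d_{\partial P}$. If the bases are longer than a suitable multiple of $K$, the ridge of $u_0$ consists of four bisectors of length $O(K)$ and of a segment of the midline. On this segment $u_0=K/2$ is even. We claim that there is a closed connected $\Sigma$ with $d_\Sigma\le C$ on $P$ and
\begin{equation}\label{trap}
\E(\Sigma,P)\le CK/\log K.
\end{equation}

Take the largest $N$ with $H\le\sqrt K$. Around the part of each bisector where $3H\le u_0\le K/2-3H$, place a rectangle of half-width $H$. These rectangles are disjoint, and in each of them $u_0$ has the form considered in Lemma~\ref{wall}. Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and put $t:=2^N$. In each rectangle set
\[
U:=u_0+\chi(|y|/H)(w-u_0)+\psi,
\]
\[
\psi:=2\big(1-\chi(d_F(x,0)/t)\big)\chi(|y|/t)\mathbf 1_{\pm y>0},
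\]
where the sign is the one in (ii). Elsewhere set $U:=u_0$.

Let $Z$ be formed by the cells within distance $10^4$ of the unused parts of the bisectors, of the short sides of the rectangles, or of the points of their axes where $d_F\le t$. There are at most $C(H+K/N)$ such cells. Outside $Z$ the function $\psi$ jumps by exactly $2$ across the axes, so $U$ is continuous modulo $2$. The integral in Lemma~\ref{levels} is at most $CK(1/N+16^{-N}+1/t)$.

A component of $\{U=1\bmod2\}$ missing $\overline Z$ would be a closed curve disjoint from the ridge segment on the midline. If it crossed no bisector, it would enclose a critical point of $U$, and there is none. If it did cross, orient it by $i\nabla U$. By (ii) and the choice of sign in $\psi$, the real-valued function $U$ increases by $2$ at each crossing and is constant in between. This is impossible on a closed curve. So Lemma~\ref{levels} gives~\eqref{trap}.

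Now cut $\Omega$ along the chords joining its support points in eight equally spaced directions, and triangulate the inner polygon. In suitable coordinates each piece has the form $\{0<y<b,\ 0<x<\varphi(y)\}$, with $\varphi$ concave and Lipschitz. Dilate it by $R$, cut it into strips of height $K\approx R^{1/4}$, and inscribe a trapezoid in each strip. All but $O(1)$ of the trapezoids satisfy~\eqref{trap}. The part which these leave uncovered has area $O(K^2)$ and lies within $O(K)$ of them. Joining the networks by segments, we obtain an excess of at most $CR/\log K+CK^3$. The theorem follows from~\eqref{scaling}.
\end{proof}

\begin{remark}
Let $R\Omega=\{d_{[a,b]}<\rho\}$ be a stadium or a disc, and $c$ its tip beyond $b$. Take $U=\kappa(\rho-d_{[a,b]})+\psi$, where $\kappa=1+O(1/R)$ and $\kappa\rho$ is even. Let $\psi$ be supported in a thin triangle with side $[b,c]$, jump by $2$ across this side, and satisfy $|D^i\psi|\le Cd_{\{b,c\}}^{-i}$. Lemma~\ref{levels}, with $Z$ a neighbourhood of $\{a,b,c\}$ of bounded area, gives an excess $O(\log R)$.
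\end{remark}

\section{Line fields without entropy production}

A \emph{line field} is a measurable map $q\colon\R^2\to S^1$; the value $q=v^2$ represents the direction $\pm v$. A \emph{weight} is a smooth function with $\beta(\theta+\pi)=-\beta(\theta)$ and $\int_0^\pi\beta(\theta)(\cos\theta,\sin\theta)\,d\theta=0$. Its \emph{entropy} is
\[
\Phi_\beta(e^{2i\theta}):=\int_0^\theta\beta(t)(\cos t,\sin t)\,dt.
\]
For $\beta=2ie^{(2j+1)i\theta}$, $j\ge1$, one finds
\begin{equation}\label{trig}
\dv\Phi_\beta(q)=\tfrac1j\,\bar\partial(q^j)+\tfrac1{j+1}\,\partial(q^{j+1}).
\end{equation}
Write $m^\circ:=(m_2,-m_1)$. For $m=|m|e^{i\theta}\ne0$ put $V_\beta(m):=\Phi_\beta(e^{2i\theta})+\beta(\theta)(m-e^{i\theta})^\circ$. This is an even function of $m$. For nonvanishing Lipschitz fields the chain rule gives
\begin{equation}\label{chain}
\dv V_\beta(m)=\beta(\theta)\curl m+\beta'(\theta)\,\nabla\theta\cdot(m-e^{i\theta})^\circ.
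\end{equation}

Fix $\gamma:=1/100$ and a real weight $\beta_0$ such that $\beta_0=1$ on $[-\gamma,\gamma]$, $|\beta_0|<1$ on $(\gamma,\pi-\gamma)$, and
\begin{equation}\label{gevrey}
1-\beta_0(\theta)=e^{-1/(|\theta|-\gamma)}\quad\text{for }\gamma<|\theta|<2\gamma.
\end{equation}
After a generic perturbation supported near $\pm\pi/2$, all its Fourier coefficients of odd order at least $3$ are nonzero. Put $\beta_\varphi:=\beta_0(\cdot-\varphi)$.

A \emph{model} is a line field which, after a rotation, is radial about $a$ on $\{x_2>a_2\}$, radial about $b$ on $\{x_2<b_2\}$, and horizontal elsewhere. Here $b_2\le a_2$, and the \emph{centres} $a,b$ may coincide, or one or both may be absent. The degree of a model around a centre is positive.

\begin{lemma}\label{model}
Suppose that each point of a set $S$ is the centre of a half-disc on which $q$ is radial. Suppose that $S$ is locally finite, that $q$ is continuous off $S$, and that for $x\notin S$ it is constant on the component of $(x+\R\sqrt{q(x)})\setminus S$ containing $x$. Then $q$ is a model.
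\end{lemma}

\begin{proof}
By following rays, $q$ is radial on an open half-plane at each point of $S$. These half-planes are disjoint, so $S$ has at most two points, and we may take the boundary lines horizontal. If $S$ is empty, the lines of $q$ do not cross and $q$ is constant. Otherwise, a non-horizontal line of $q$ in the remaining region must pass through every point of $S$. The set where $q\ne1$ in that region is open, so it is empty if $S$ has two points. If $S$ has one point, it is both open and closed in the remaining open half-plane.
\end{proof}

Theorem 1.2 of Goldman, Merlet, Pegon, Serfaty (2021) says in particular that a line field with $\dv\Phi_\beta(q)=0$ for every weight satisfies the hypotheses of Lemma~\ref{model}. The following compactness argument is essentially theirs too.

\begin{lemma}\label{compact}
Let $q_n$ be line fields. Suppose that, for each $\varphi$, $\dv\Phi_{\beta_\varphi}(q_n)=\nu_n+\dv W_n$ on $B_n(0)$, where $|\nu_n|(B_n)+\|W_n\|_{L^1(B_n)}\le1/n$. Then a subsequence converges in $L^1_{loc}$ to a model.
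\end{lemma}

\begin{proof}
Multiply these distributions by a cutoff function and apply $\nabla\Delta^{-1}$. The result is locally bounded in $L^4$, and tends to $0$ locally in measure by the weak $(1,1)$ inequality. So the distributions tend to $0$ in $H^{-1}_{loc}$. Integrating in $\varphi$, the same holds for~\eqref{trig}.

We may assume that $q_n$ and $q_n^2$ converge weakly. For a cutoff function $\chi$, the case $j=1$ and Plancherel's identity give, as $n,k\to\infty$,
\[
\frac14\int\chi^2|q_n-q_k|^4=\int\chi^2\Big(|q_n-q_k|^2-\frac14|q_n^2-q_k^2|^2\Big)\to0.
\]
The strong limit annihilates all the expressions~\eqref{trig}, and hence all entropy productions.
\end{proof}

\begin{lemma}\label{stadium}
Let $\Omega$ be a bounded convex domain, and let $q_n$ be line fields converging locally in measure to $(\nabla d_\Omega)^2$ outside $\Omega$. If~\eqref{trig} tends to $0$ in distributions on $\{d_\Omega<2\}$ for every $j$, then $\Omega$ is a disc or a stadium.
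\end{lemma}

\begin{proof}
Let $D:=\{d_\Omega<1\}$ have outer normal $\nu$ and support function $h$. Let $M_j$ be a weak limit of $q_n^j$. Test the limit equations on $D$ with $1$, $\bar z$ and $z$. We get $\oint\nu^{2j+1}=0$ for $j\ge1$, and
\begin{equation}\label{moments}
\frac{2j+1}{j+1}\oint\bar z\nu^{2j+1}=2\int_DM_j=\frac{2j-1}{j-1}\oint z\nu^{2j-1}\qquad(j\ge2).
\end{equation}
The first relations say that $h$ is $\pi$-periodic after a translation.

Put $a:=\int h^2e^{2ij\theta}d\theta$ and $b:=\int h'^2e^{2ij\theta}d\theta$. On $\partial D$ we have $z=(h+ih')e^{i\theta}$ and $d\HH=(h+h'')\,d\theta$. So the boundary integrals in~\eqref{moments} equal $(1-2j^2)a-b\mp j(a+b)$, first for smooth $D$ and then by approximation. Thus~\eqref{moments} reduces to $(j^2-1)b=0$, and $h'^2$ contains only the frequencies $0$ and $\pm2$.

Let $h$ be maximal at $0$. Since $h'$ only jumps upwards, it is continuous and zero there, so $h'^2=c^2\sin^2\theta$ with $c\ge0$. On $(0,\pi)$ its sign can only change from $-$ to $+$, and by periodicity this happens at $\pi/2$. Hence $h=\mathrm{const}+c|\cos\theta|$.
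\end{proof}

\section{The line field of a network}

For the lower bound we may assume that $\Sigma\subset R\overline\Omega$ is a finite tree of segments. Indeed, one can project on $R\overline\Omega$ and then take Steiner trees of finer and finer finite subsets. Let $n_t^X(x)$ be the number of components of $X\cap\overline{B_t(x)}$. Additivity of the Euler characteristic gives $\int n_t^\Sigma\,dx=2t\HH(\Sigma)+\pi t^2$. Therefore $\bar\E:=\E(\Sigma,R\Omega)+\pi/3$ satisfies
\[
\bar\E=\int_{R\Omega}(d_\Sigma-1)_++\int_{\R^2\setminus R\Omega}(1-d_\Sigma)_++\int_0^1\!\!\int(n_t^\Sigma-1)_+\,dx\,dt.
\]
We continue the network outside by putting $A:=\Sigma\cup\{d_{R\Omega}\text{ is odd}\}$. The added curves meet a disc of radius less than $1$ in a connected set, and only if its centre is outside $R\Omega$. Hence
\[
E(x):=(d_A(x)-1)_++\int_0^1(n_t^A(x)-1)_+\,dt\qquad\text{satisfies}\qquad\int_{\R^2}E\le\bar\E.
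\]

\begin{proposition}\label{phase}
There is a function $\tau\colon\R^2\to(0,1]$, constant on cells, with $\int\tau^{5/2}\le C(\bar\E+1)$ and with the following property. Call a cell bad if $\tau=1$ on it. Outside the bad cells there is a $C^{1,1}$ function $U$, defined locally up to $U\mapsto\pm U+2k$, such that
\[
|D^2U|\le C,\qquad\big||\nabla U|-1\big|+|\la U\ra-d_A|\le C\tau,
\]
and $\nabla U$ is within $1/100$ of a constant unit vector on each unit disc missing the bad cells. Moreover $\nabla U=\pm\nabla d_{R\Omega}+O(\sqrt\tau)$ where $d_{R\Omega}\ge\sqrt R$.
\end{proposition}

\begin{proof}
\emph{Step 1: patterns without excess.} Consider sets $A_n$ of the above kind, translated so that $\int_{B_n}E_n\to0$. Along a subsequence they converge locally to a closed set $A_\infty$, whose distance function $d$ satisfies $d\le1$. We may assume that almost every disc of radius less than $1$ eventually meets $A_n$ in a connected set.

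Small arcs in $A_n$ are determined by their endpoints. So if two open discs of radii less than $1$ contain $a,b\in A_\infty$, these points are connected in $A_\infty$ within the intersection of the closed discs. Choosing thin lenses, we see that nearest points are unique where $d<1$. Also, $A_\infty$ has empty interior, since the three arcs joining three points of a tree have a common point.

By Theorem 4.8 of Federer (1959), a segment realizing $d$ can be prolonged until $d=1$. With $A':=\{d=1\}$ we thus have $d+d_{A'}=1$. Every point lies on a unit segment from $A_\infty$ to $A'$, which we call a link. The link is unique off these two sets.

Let $z\in A'$ (the case $z\in A_\infty$ is symmetric), and let $D\subset S^1$ be the set of directions of its links. Let $\xi$ bisect a gap $(\xi_1,\xi_2)$ of $D$, of opening $2\vartheta$. Then $d_{A'}(z+t\xi)/t\to\cos\vartheta$ as $t\to0^+$, so $\vartheta\le\pi/2$. The rescaled nearest points in $A'$ accumulate at some $b$ with $|\xi-b|=\cos\vartheta$ and $b\cdot\xi_i\le0$. Hence $(\xi-b)\cdot\xi_i\ge|\xi-b|$ for both $i$, which forces $\vartheta=\pi/2$.

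So $D$ is an antipodal pair or contains a half-circle. In the second case $A_\infty$ contains a half-circle about $z$, at whose inner points the links must be normal, hence antipodal. By induction the links are radial on a half-plane. There are thus at most two such points, and by Lemma~\ref{model} the links form a model. Along its lines $d$ is a sawtooth function of period $2$.

\emph{Step 2: counting the centres.} Fix a small $\delta>0$. Call $x\in\Z^2$ \emph{striped} if $|d_A-\la l_x\ra|\le\delta$ on $B_{100}(x)$ for an affine $l_x$ with $|\nabla l_x|=1$. In a pattern of Step 1 this holds with $\delta/2$ at distance at least $k:=C/\delta$ from the centres, and it fails with $2\delta$ next to a centre. By compactness, for all but $C\bar\E$ exceptional points $x$, the function $d_A$ is within $\delta/2$ of such a pattern on $B_{100k}(x)$.

Assign the value $(\nabla l_x)^2$ to striped points and $1$ to the others, and interpolate along the edges by shortest arcs. Each cell gets a degree in $[-2,2]$, which is zero if its vertices are striped. By the behaviour at infinity the degrees sum to $2$.

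Group the non-striped points into clusters, joining those within distance $10k$. A cluster containing a non-exceptional point surrounds one or two centres. It has at most $Ck^2$ points, and its cells have total degree at least $1$. The other clusters have total degree at least $-C\bar\E$. Hence there are at most $C(\bar\E+1)$ non-striped points.

\emph{Step 3: the sharp local estimate.} Let $x_0$ be striped, and put
\[
t:=\Big(\int_{B_{100}(x_0)}E+(1+|x_0|)^{-3}\Big)^{2/5}.
\]
Suppose that $t\le\delta$, and choose coordinates with $l_{x_0}=x_2$ and $|x_0|\le1$. For even $j$ let $A_j$ be the part of $A$ near $\{x_2=j\}$, and $d_j$ the distance to it.

Let $\sqrt t\le w\le c$, and let $a,b\in A$ with $|a-b|\le w$. Consider the discs whose centres have coordinates $|y_1|\le w$ and $\frac12\le y_2\le\frac34$ relative to the segment $[a,b]$ and its midpoint, and whose radii lie in $y_2+[4w^2,5w^2]$. They contain $a$ and $b$, and form a set of measure $w^3/2>t^{5/2}$. So one of them meets $A$ in a connected set. The same holds on the other side. Thus $a,b$ are joined by an arc of diameter $O(w)$, lying within $5w^2$ of their line.

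In particular each $A_j$ contains a path crossing our neighbourhood. The three arcs joining three points share a point, so a triangle in $A$ of diameter at most $w$ has area $O(w^3)$. Comparing dyadic scales, we find for each $a\in A$ a line through $a$ which is $O(w^2)$-close to $A$ in $B_w(a)$, in the Hausdorff sense, for all these $w$.

The ridge $\{d_j=d_{j+2}\}$ is a graph over the $x_1$-axis. Let $1+H(x_1)$ be the value of $d_A$ on it. Integrating $E$ vertically, and using its first term where $H>0$ and its second where $H<0$, we get $\int H^2\le Ct^{5/2}$.

Let $a\in A_j$ and $b\in A_{j+2}$ be nearest to a point of the ridge. The distance from $a$ to the point of abscissa $x_1$ on the perpendicular bisector of $[a,b]$ touches $1+H$ from above. So $H''\le C$. A value $H=-h<0$ then forces $H\le-h/2$ on an interval of length $c\sqrt h$, whence $H\ge-Ct$. Given this, a value $H=h\gg t$ forces $H\ge h/4$ on such an interval. Therefore $|H|\le Ct$.

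It follows that consecutive layers $A_j$ are at least $2-Ct$ apart. For $a,b$ as above $|a-b|\le2+Ct$, so the ridge point determines $a$ and $b$ up to $O(\sqrt t)$. The segment $[a,b]$ is orthogonal, up to $O(\sqrt t)$, to the lines found at $a$ and $b$. By connectedness of the ridge, each point between the two layers is within $C\sqrt t$ of such a segment. Hence $d_j+d_{j+2}\le2+Ct$ there, and on the layers themselves.

Adding these relations, we get $d_{-6}+d_6=12+O(t)$ and $\la d_{-6}\ra=d_A+O(t)$ on $B_4(x_0)$. So the semiconcave function $d_{-6}$ is $O(t)$-close to a semiconvex one. Its unit gradient therefore oscillates by $O(\sqrt t)$ on discs of radius $\sqrt t$. Its mollification at scale $\sqrt t$ has the properties required of $U$, with $t$ in place of $\tau$.

Declare a cell bad if some lattice point within distance $3$ is not striped or has $t>\delta$. On the other cells let $\tau$ be the largest of these values of $t$. Up to $U\mapsto\pm U+2k$, neighbouring local functions differ by $O(\tau)$, so their gradients differ by $O(\sqrt\tau)$. Gluing them by a partition of unity thus preserves all the estimates. The same comparison with $d_{R\Omega}+1$ gives the last assertion.
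\end{proof}

\section{The lower bound}

From now on $R$ is large, and
\[
N:=\log R,\qquad\Lambda:=\log N,\qquad\eps:=\Lambda^{-100},\qquad f:=\eps^{262}/N.
\]
Outside the bad cells put $q:=(\nabla U/|\nabla U|)^2$. On the bad cells put $q:=1$ and replace $\nabla U$ by $(1,0)$. Let $\PP_\beta:=\dv V_\beta(\nabla U)$. Let $f\mu$ be the sum of the measure $\tau^{5/2}dx$ and of the length measure on the boundaries of the bad cells, so that
\begin{equation}\label{mass}
\mu(\R^2)\le C(\bar\E+1)/f.
\end{equation}
By~\eqref{chain} and the inequality $C\tau\le\tau^{5/2}/f+C'f^{2/3}$, we have
\begin{equation}\label{crude}
|\PP_{\beta_\varphi}|\le\mu+Cf^{2/3}dx.
\end{equation}
Our task is to show that the last term is negligible at large scales.

Let $\osc(x,r)$ be the least mean value of $|q-c|$ on $B_r(x)$, among $c\in S^1$. Choose absolute constants $\delta_1\le1/100$ and $K_0\ge10$ such that, for a model, $\osc(x,r)\ge2\delta_1$ if $B_{r/2}(x)$ contains a centre, and $\osc(x,r)\le\delta_1/2$ if $B_{K_0r}(x)$ contains none. Put $K:=16K_0^2$. Call a disc \emph{flat} if $\osc\le\delta_1$.

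By Lemma~\ref{compact} there is $n_0\ge6K$ such that every line field satisfying its hypothesis with $n=n_0$ is $\delta_1$-close to a model in $L^1(B_{6K})$. Call $B_r(x)$ \emph{light} if $\mu(B_{3n_0r}(x))\le r/(2n_0)$. We shall prove, by induction on $r\in[1,R]$, that
\begin{equation}\tag{$M_r$}
\text{for each light }B_r(x)\text{ some model }q'\text{ has }\int_{B_{6Kr}(x)}|q-q'|\le\delta_1r^2.
\end{equation}

We record two consequences, valid at the scales where this is known. Both use the fact that the model of a light, non-flat disc $B_\rho(y)$ has a centre within $K_0\rho$ of $y$.

First, suppose that $B_{Kr}(x)$ is flat, that $|y-x|\le5r$, and that $B_\rho(y)$ is light for $1\le\rho\le2K_0r$. Then
\begin{equation}\label{descent}
B_\rho(y)\text{ is flat for }1\le\rho\le2K_0r.
\end{equation}
Indeed, for $\rho\ge r$ a centre would contradict the flatness of $B_{Kr}(x)$. For smaller $\rho$ it would contradict, inductively, that of $B_{2K_0\rho}(y)$.

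Second, let $Y_\rho$ be the set of $y$ for which $B_\rho(y)$ is not flat. If $y\in Y_\rho$ and $B_\rho(y)$ is light, then $B_{K\rho}(y)\subset Y_{4K\rho}$ and $|Y_\rho\cap B_{2K\rho}(y)|\le2\pi K_0^2\rho^2$. A covering argument gives, for a disc $X$ and its $C\rho$-neighbourhood $X'$,
\begin{equation}\label{count}
\frac{|Y_\rho\cap X|}{\rho}\le C\mu(X')+\frac12\,\frac{|Y_{4K\rho}\cap X'|}{4K\rho}.
\end{equation}

Call $B_r(x)$, $r\ge1$, \emph{calm} if $(M_\rho)$ holds for $\rho\le Kr$, the disc $B_{Kr}(x)$ is flat, and the \emph{density} $\alpha:=\mu(B_{3n_0Kr}(x))/r$ is below a small absolute constant. Put
\[
\eta(r):=f+(f/r)^{2/3}.
\]
The next lemma rests on the near straightness of integral curves, an idea which also appears in Lamy, Lorent, Peng (2025).

\begin{lemma}\label{calm}
Let $B_r(x_0)$ be calm, with density $\alpha$.
\begin{enumerate}
\item[(i)] $\osc(x_0,tr)\le C\sqrt t$ for $\alpha^{1/5}\le t\le1$.
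\item[(ii)] Suppose that $\alpha\le\eps$ and that $|q-e^{2i\omega}|$ has mean at most $2\eps$ on $B_r(x_0)$. Let $\beta$ be a weight with $\beta(\omega)=0$ and $|\beta'|\le1$. If $\zeta$ is supported in $B_{r/10}(x_0)$ and $|D^i\zeta|\le r^{-i}$ for $i\le3$, then
\[
|\PP_\beta(\zeta)|\le C\Lambda^2\big(\eps^{1/10}\alpha+\eps^{-1}\eta(r)\big)\,r.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale the disc to $B_1(0)$, so that cells have side $1/r$.

\emph{Step 1: orientation.} Consider the points of $B_5$ which fail the lightness hypothesis of~\eqref{descent}. By Vitali's lemma they are covered by finitely many discs with $\sum r_i\le C\alpha$. We call the doubled discs \emph{holes}.

Let $\rho(y)$ be the distance from $y$ to the set of remaining points. By~\eqref{descent} and Proposition~\ref{phase}, the mean of $q$ on $B_{\rho(y)}(y)$ is a nonvanishing Lipschitz function on $B_4$. It equals $q$ outside the holes. Its normalized square root is a Lipschitz unit field $v$.

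Let $m$ be $|\nabla U|v$ multiplied by one cutoff function for each hole. Then $m\cdot v\ge0$ and $|m-v|\le C\xi$, where $\xi:=\tau+\mathbf 1_{\rm holes}$. The mass of $\curl m$ on a set is at most $C\sum r_i$, the sum being over the holes which meet the set.

\emph{Step 2: integral curves.} Fix a small absolute $c_0>0$, and put
\[
I(y,z):=\int_{[y,z]}m\cdot dl,\qquad\sigma_s(T):=\sum r_i+\frac1r\sum_{\tau>c_0s^2}\tau,
\]
the sums being over the holes and the cells which meet $T$. Let $T$ be convex, with $\sigma_s(T)\le c_0s^2$. The integral of $\xi$ on any segment in $T$ is then $O(c_0s^2)$. Up to errors of this size, $I(y,z)\le|y-z|$ in $T$, and $I$ is additive there by Stokes' theorem.

By the Poincar\'e--Bendixson theorem, the integral curve of $v$ through $x\in X:=B_{1/10}$ leaves $B_L(x)$, $1\le L\le2$, in both directions. Let $p,p'$ be the first exit points, and suppose that the arc between them lies in $T$. The arc and its chord form a loop whose winding numbers lie in $\{0,\pm1\}$ and vanish off $T$. So the integral of $m$ along the arc is $I(p,p')+O(c_0s^2)$. Projecting subarcs on their chords, we deduce that every inscribed polygonal line from $p$ to $p'$ with at most four sides has
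\begin{equation}\label{chord}
\text{length}\le I(p,p')+Cc_0s^2\le|p-p'|+C'c_0s^2.
\end{equation}
In particular the arc stays within $s/100$ of its chord.

Fix an integer $J$. For $s=2^{2-i}$, $0\le i\le J$, use the radius $L=2-i/J$. Let $T_s(x)$ be the part of $B_L(x)$ within distance $s$ of the line $pp'$, and $e_s(x)$ the direction of this line. The width $s=4$ satisfies $\sigma_s(T_s(x))\le c_0s^2$. Call $s$ \emph{good} for $x$ if this inequality holds for $s$ and all larger widths. By~\eqref{chord} and induction, if $s$ is good, then the next arc lies in $T_{s/2}(x)\subset T_s(x)$. Since $\sigma_s(B_3)\le C\alpha(1+fs^{-3})$, a width which is not good satisfies
\begin{equation}\label{smax}
s^2\le C\big(\alpha+(f\alpha)^{2/5}\big).
\end{equation}

Let $s$ be good. Combine~\eqref{chord} with the upper bounds for $I(p,y)$ and $I(y,p')$. For $y,z\in T_s(x)$ at distance at least $\rho$ from $\partial B_L(x)$ we obtain
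\begin{equation}\label{affine}
I(y,z)=e_s(x)\cdot(z-y)+O(s^2/\rho).
\end{equation}
Apply this on lines parallel to $e_s$. As $|v-e_s|^2=2(1-v\cdot e_s)$, we get
\begin{equation}\label{tube}
\int_{T_s(x)\cap B_{1/2}(x)}\big(|v-e_s|^2+\xi\big)\le Cs^3.
\end{equation}
Thus $|q-e_s^2|$ has mean $O(\sqrt s)$ on $B_{s/2}(x)$. With~\eqref{smax} and $J$ large, this proves (i).

\emph{Step 3: counting tubes.} For (ii) choose $h=2^{2-J}$ with $h^2\approx\alpha^{5/4}+\eps^{-1}\eta(r)$, so that $J\le C\Lambda$. For $s>h$ let $X_s$ be the set of $x\in X$ for which $s$ is the first width that is not good. Let $X_h$ be the rest of $X$. Cover $X_s$ by $n_s$ tubes $T_s(x_i)$, choosing each $x_i\in X_s$ outside the previous tubes.

A disc of radius $s/100$ meets at most $CJ^2$ of these tubes. If $s>1/J$, this holds because the $x_i$ are $s/2$-separated. Otherwise, \eqref{affine} for the width $2s$ shows that the directions of such tubes agree up to $CJs$. Two of them cannot agree up to $s/100$ in both direction and position, and the bound follows.

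Hence $n_s\le CJ^2/s$. Moreover a cell meets at most $CJ^2(1+1/(sr))$ tubes. A hole which meets a tube has radius $O(c_0s^2)$, and so meets at most $CJ^2$ of them. For $s>h$ each tube has $\sigma_s>c_0s^2$, and therefore
\[
n_ss^2\le CJ^2\Big(\alpha+\Big(1+\frac1{hr}\Big)\frac1r\sum_{\tau>c_0s^2}\tau\Big).
\]
Multiply by $s^3$, sum over $s$, and use~\eqref{smax}. The result is
\begin{equation}\label{tubes}
\begin{split}
h^{-2}\sum_{s\ge h}n_ss^5&\le CJ^2\Big(h^2+\frac{\alpha^{5/2}}{h^2}+\frac{f\alpha}{h^2}+\frac{f\alpha}{h^3r}\Big)\\
&\le C\Lambda^2\big(\eps^{1/4}\alpha+\eps^{-1}\eta(r)\big).
\end{split}
\end{equation}

\emph{Step 4: the entropy production.} Let $\varrho$ be an even mollifier supported in $B_{h/2}$, and write $m_h:=\varrho*m=|m_h|e^{i\theta}$. Integrating~\eqref{affine} by parts on horizontal and vertical lines gives, on $X_s$,
\[
|m_h-e_{2s}|\le Cs^2/h\le C(h+\alpha^{1/4}),\qquad|\nabla m_h|\le Cs^2/h^2.
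\]
Here we used~\eqref{smax} and $h\ge cf^{2/5}\alpha^{1/8}$. Comparing with a good width $t\approx\eps^{1/5}$, we find $|e^{2i\theta}-e^{2i\omega}|\le C(\sqrt t+\eps/t^2)$. So $|\beta(\theta)|\le C\eps^{1/10}$ on $X$.

Taylor's formula gives $\varrho*V_\beta(\nabla U)=V_\beta(m_h)+O(Q)$ and $\big||m_h|-1\big|\le CQ$, where
\[
Q(x):=\int\varrho(x-y)\big(|v(y)-e^{i\theta(x)}|^2+\xi(y)\big)\,dy.
\]
Up to a constant factor, $Q$ can only increase if $e^{i\theta(x)}$ is replaced by another unit vector. So by~\eqref{tube} its integral over $T_s(x_i)\cap X$ is at most $Cs^3$. Finally, \eqref{chain} yields
\[
|\PP_\beta(\zeta)|\le Ch^2+C\eps^{1/10}\alpha+C\int_X(1+|\nabla m_h|)\,Q,
\]
and~\eqref{tubes} concludes the proof.
\end{proof}

Call $x$ \emph{sparse} at scale $\ell\ge1$ if $(M_\rho)$ holds for $\rho\le\eps^{-8}\ell$, the disc $B_{K\eps^{-7}\ell}(x)$ is flat, and
\[
a:=\mu(B_{\eps^{-8}\ell}(x))/\ell\le\eps^{100}.
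\]

\begin{lemma}\label{sparse}
If $x$ is sparse, there is $\omega$ such that $|q-e^{2i\omega}|\le\eps$ on $B_{10\ell}(x)\setminus\bigcup5B_i$. Here the $B_i$ are disjoint discs of radii at most $\eps^{30}\ell$, with $|B_i|\le\pi\eps^{-140}a\ell\,\mu(B_i)$.
\end{lemma}

\begin{proof}
Put $\rho_*:=\eps^{-70}a\ell$. By Vitali's lemma, outside such a family of discs we have $\mu(B_\rho(y))\le a\ell(\rho/\rho_*)^{3/2}$ for all $\rho\le\rho_*$. For such $y$ and $1\le\rho\le\rho_0:=\eps^{-7}\ell/K$, the disc $B_\rho(y)$ is calm by~\eqref{descent}. Its density is at most $Cb(\rho)$, where
\[
b(\rho):=\eps^{70}\min(\rho/\rho_*,\rho_*/\rho)^{1/2}.
\]
Apply Lemma~\ref{calm}(i) to $B_{\rho/t}(y)$, with $t=\max(b(\rho)^{1/10},\rho/\rho_0)$. This gives
\[
\osc(y,\rho)\le Cb(\rho)^{1/20}+C(\rho/\rho_0)^{1/2}.
\]
The sum over dyadic $\rho\in[1,40\ell]$ is $O(\eps^{7/2})$. Below scale $1$ the field $q$ is Lipschitz, so it deviates from its mean by at most $C\osc(y,1)^{1/3}\le C\eps^{7/6}$. Thus the values $q(y)$ at all these points agree up to $C\eps^{7/6}\le\eps$.
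\end{proof}

\begin{proposition}\label{key}
Fix $n\ge1$. Let $1\le r\le R$, suppose that $(M_\rho)$ holds for $1\le\rho\le\eps r$, and that $\mu_0:=\mu(B_{3nr}(x_0))\le r$. Then for every $\varphi$ we have $\dv\Phi_{\beta_\varphi}(q)=\nu+\dv W$ on $B_{nr}(x_0)$, where
\[
|\nu|(B_{nr})\le\mu_0+C_n\eps r,\qquad\|W\|_{L^1(B_{nr})}\le C_n\eps r^2.
\]
\end{proposition}

\begin{proof}
The fields $\Phi_{\beta_\varphi}(q)$ and $V_{\beta_\varphi}(\nabla U)$ differ by $O(\tau)$, and $\int_{B_{nr}}\tau\le Cf^{2/5}r^2$. So it is enough to treat $\PP_{\beta_\varphi}$. If $\eps r<\Lambda$, use~\eqref{crude}. Otherwise consider the scales $\ell_k:=2^k\Lambda\le\eps r$, and put $\eta_k:=\eta(2^k)$. There are at most $CN$ of these scales, so
\begin{equation}\label{onelog}
\sum_k\eta_k\le C\eps^{262}.
\end{equation}
This is the only place where a full logarithm is lost.

Let $\phi$ be the probability density proportional to $\chi(x)\exp(-100\Lambda\sqrt{1+|x|^2})$, where $\chi$ is a cutoff function between $B_{1/2}$ and $B_1$. Let $\phi_k$ be its rescaling to $B_{\ell_k}$, and $\psi_k:=\phi_0*\dots*\phi_k$. For $|y-z|\le C2^k$ we have
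\begin{equation}\label{harnack}
\sum_{i\le3}2^{ki}|D^i\psi_k(y)|\le C'\big(\psi_k(z)+N^{-10}\ell_k^{-2}\big),
\end{equation}
because this holds for $\phi_k$ and is preserved by convolution. Put $p_k(x,\varphi):=\psi_k*\PP_{\beta_\varphi}(x)$ and $u_k:=\psi_k*\mu$.

Let $D_k$ be the set of points which are not sparse at scale $\ell_k$; if $\ell_k>\eps^9r$, let $D_k:=\R^2$. On $D_k$ put $a_k:=1$ and $g_k:=0$. Elsewhere let $a_k(x)$ and $\omega_k(x)$ be as in Lemma~\ref{sparse}, and put
\[
g_k(x,\varphi):=G(t)\,\mathbf 1_{\dist(t,\pi\Z)\ge\gamma/2},\qquad t:=\omega_k(x)-\varphi,
\]
where $G:=1-|\beta_0|+N^{-2}$. By~\eqref{gevrey}, $|\beta_0'|\le C\Lambda^2G$. In particular $G$ varies by a bounded factor on intervals of length $C\eps$. Define
\[
M_{-1}:=\mu,\qquad M_k:=\phi_k*M_{k-1}+\eps^{-144}\eta_ka_k/\ell_k.
\]
We claim that
\begin{equation}\label{claim}
|p_k(x,\varphi)|\le M_k(x)+\eps^{-2}\eta_k\,g_k(x,\varphi)/\ell_k.
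\end{equation}
The point is that $\phi_k*M_{k-1}$ has coefficient exactly $1$. The errors will be absorbed by the deficit $1-|\beta_0|$.

Let $k=0$. On $D_0$ use~\eqref{crude}. Near a sparse point there are no bad cells, so $q$ is Lipschitz and $|q-e^{2i\omega_0}|\le2\eps$ throughout. Then~\eqref{chain} gives $|\PP_{\beta_\varphi}|\le C\Lambda^2g_0\tau\le\mu+C\Lambda^4f^{2/3}g_0$, which suffices.

Let $k\ge1$ and $M':=\phi_k*M_{k-1}(x)\ge u_k(x)$. Convolving the previous inequality proves~\eqref{claim} on $D_k$. So let $x$ be sparse, and drop the index $k$ from $a,g,u,\eta,\ell,\omega$. At the points of $B_\ell(x)\setminus D_{k-1}$ we have $\omega_{k-1}=\omega+O(\eps)$ modulo $\pi$. Hence convolution gives
\begin{equation}\label{conv}
|p_k(x,\omega)|\le M',\qquad|p_k(x,\varphi)|\le M'+C\eps^{-2}\eta\,G(t)/\ell.
\end{equation}
If $G(t)\le2\eps^{-141}a$, the second bound proves~\eqref{claim}.

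Otherwise consider the weight $\tilde\beta:=\beta_\varphi-\beta_0(t)\beta_\omega$. It vanishes at $\omega$, and $|\tilde\beta'|\le C\Lambda^2g$ on $[\omega-\eps,\omega+\eps]$. Write $\tilde\beta=\beta_1+\beta_2$, where $\beta_1,\beta_2$ are weights, $|\beta_1'|\le C\Lambda^2g$ everywhere, and $\beta_2=0$ on that interval.

For $\beta_1$, cut $\psi_k(x-\cdot)$ into pieces supported in discs of radius $2^k/10$. By Lemma~\ref{sparse}, Lemma~\ref{calm}(ii) applies to each piece with radius $2^k$. Summing by means of~\eqref{harnack}, and recalling that $\eps^{1/10}=\Lambda^{-10}$, we get
\[
|\psi_k*\PP_{\beta_1}(x)|\le\tfrac12gu+\eps^{-2}\eta g/\ell+N^{-9}a/\ell.
\]
The field $V_{\beta_2}(\nabla U)$ is bounded by $C\Lambda^2$ and is constant outside the discs $5B_i$ of Lemma~\ref{sparse}. So~\eqref{harnack} gives
\[
|\psi_k*\PP_{\beta_2}(x)|\le\eps^{-141}au+N^{-9}a/\ell\le\tfrac12G(t)u+N^{-9}a/\ell.
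\]
Together with the first bound in~\eqref{conv}, these inequalities yield
\[
|p_k(x,\varphi)|\le|\beta_0(t)|M'+G(t)u+\eps^{-2}\eta g/\ell+2N^{-9}a/\ell.
\]
The first two terms add up to at most $M'+N^{-2}u$, and $u\le C\Lambda a/\ell$. This proves~\eqref{claim}.

Iterate~\eqref{count} up to a scale comparable to $\eps r$, and use the trivial bound there. We find $|Y_\rho\cap B_{2nr}|\le C\rho r/\eps$. With Fubini's theorem and Chebyshev's inequality, this gives $\int_{B_{2nr}}a_k\le C\eps^{-116}\ell_kr$. By~\eqref{onelog} and~\eqref{claim},
\begin{equation}\label{L1}
\int_{B_{3nr/2}}|p_k|\le\mu_0+C\eps^2r+C\eps^{-2}\eta_kr^2/\ell_k.
\end{equation}

The Dirac mass at $0$ equals $\phi_k+\dv\Xi_k$, with $\Xi_k$ supported in $B_{\ell_k}$ and $\|\Xi_k\|_{L^1}\le\ell_k$. If $k_*$ is the last index, then
\[
\PP_{\beta_\varphi}=p_{k_*}+\dv\Big(\Xi_0*\PP_{\beta_\varphi}+\sum_{k<k_*}\Xi_{k+1}*p_k\Big).
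\]
The required bounds follow from~\eqref{crude}, \eqref{onelog} and~\eqref{L1}.
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $C_0$ with the following property. If $\Omega\subset\R^2$ is a bounded convex domain which is neither a disc nor a stadium, then for all sufficiently small $\lambda$
\[
\min\F\ge\sqrt\lambda\,|\Omega|+\frac{\lambda}{|\log\lambda|\,(\log|\log\lambda|)^{C_0}}.
\]
\end{theorem}

\begin{proof}
For large $R$, Proposition~\ref{key} with $n=n_0$ shows that $(M_r)$ follows from the statements $(M_\rho)$, $1\le\rho\le\eps r$. Hence $(M_r)$ holds for all $r\in[1,R]$.

Suppose that $\bar\E\le\eps fR$ for some networks along a sequence $R\to\infty$. By~\eqref{mass}, $\mu(\R^2)=o(R)$. Apply Proposition~\ref{key} with $r=R$, and with $n$ such that $B_n(0)\supset\{d_\Omega\le2\}$. It shows that the line fields $q_R:=q(R\,\cdot)$ satisfy $\dv\Phi_{\beta_\varphi}(q_R)\to0$ in distributions on $B_n(0)$, uniformly in $\varphi$. Integrating in $\varphi$, the same is true of all the expressions~\eqref{trig}.

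By Proposition~\ref{phase}, $q_R\to(\nabla d_\Omega)^2$ locally in measure outside $\Omega$. Lemma~\ref{stadium} now says that $\Omega$ is a disc or a stadium, contrary to the hypothesis. Thus, for large $R$, every network has excess at least $\eps^{263}R/\log R-\pi/3$. Since $\eps=(\log\log R)^{-100}$, the theorem follows from~\eqref{scaling}.
\end{proof}

\section*{References}
{\small\parindent=0pt\parskip=2pt
L.~Ambrosio, C.~De Lellis, C.~Mantegazza (1999), Line energies for gradient vector fields in the plane, \emph{Calc. Var. PDE} 9.

G.~Buttazzo, E.~Mainini, E.~Stepanov (2009), Stationary configurations for the average distance functional and related problems, \emph{Control Cybernet.} 38; arXiv:1401.0394.

G.~Buttazzo, E.~Oudet, E.~Stepanov (2002), Optimal transportation problems with free Dirichlet regions, in \emph{Variational Methods for Discontinuous Structures}, Birkh\"auser.

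G.~Buttazzo, E.~Stepanov (2003), Optimal transportation networks as free Dirichlet regions for the Monge--Kantorovich problem, \emph{Ann. Sc. Norm. Super. Pisa} (5) 2.

A.~DeSimone, R.~V.~Kohn, S.~M\"uller, F.~Otto (2001), A compactness result in the gradient theory of phase transitions, \emph{Proc. Roy. Soc. Edinburgh A} 131.

H.~Federer (1959), Curvature measures, \emph{Trans. Amer. Math. Soc.} 93.

M.~Goldman, B.~Merlet, M.~Pegon, S.~Serfaty (2021), Compactness and structure of zero-states for unoriented Aviles--Giga functionals, arXiv:2112.04959.

W.~Jin, R.~V.~Kohn (2000), Singular perturbation and the energy of folds, \emph{J. Nonlinear Sci.} 10.

J.-P.~Kahane (1969), Trois notes sur les ensembles parfaits lin\'eaires, \emph{Enseign. Math.} 15.

X.~Lamy, A.~Lorent, G.~Peng (2025), Another regularizing property of the 2D eikonal equation, arXiv:2504.20933.

J.-M.~Lasry, P.-L.~Lions (1986), A remark on regularization in Hilbert spaces, \emph{Israel J. Math.} 55.

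S.~Mosconi, P.~Tilli (2005), $\Gamma$-convergence for the irrigation problem, \emph{J. Convex Anal.} 12.

L.~O'Brien, F.~Kobayashi, Y.-H.~Kim (2025), Structure of average distance minimizers in general dimensions, arXiv:2503.23256.

D.~Slep\v cev (2014), Counterexample to regularity in average-distance problem, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 31.

P.~Tilli (2010), Some explicit examples of minimizers for the irrigation problem, \emph{J. Convex Anal.} 17.
\par}

\end{document}
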